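# Higher Order Inference on a Treatment Effect When the Data Cannot Be Pooled

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a network of study sites must communicate in order to estimate a treatment effect in the presence of many continuous confounders. Independent and identically distributed subjects are divided equally among the sites, which publish a limited number of bits, at least polylogarithmically many per site. For the expected conditional covariance and the variance weighted treatment effect over Hölder classes, we find the minimax rate up to logarithmic factors. We do so for one-shot protocols with shared randomness and for protocols with unrestricted interaction. The upper bounds assume a sufficiently smooth covariate density that is bounded away from zero. Two rounds of communication attain the interactive rate and can be polynomially better than one. In the regular case we also find the exponent of the smallest budget that permits semiparametric efficiency, assuming only that the density is bounded above and below. The lower bounds rest on two new inequalities for the second order information in a transcript.

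**Keywords:** Minimax; U-statistics; Distributed inference; Communication constraints; Semiparametric efficiency; Transportation inequality

## 1. Introduction

Large observational studies are often run by networks of health plans or hospitals that release summaries but keep their files. We ask how much they must release to control for confounding under low regularity. Let $O=(Y,A,X)$ consist of a response, a binary treatment and $d$ continuous confounders. The parameters of interest are

$$\psi=E[cov(Y,A|X)],\qquad \tau=\psi/E[var(A|X)].$$

Without unmeasured confounding, $\tau$ is the variance weighted average treatment effect. As in Li et al. (2011), we treat $\psi$ first and return to $\tau$ in Section 6.

Write $b(x)=E[Y|X=x]$ and $p(x)=E[A|X=x]$, and let $f$ be the density of $X$ on $[0,1]^d$. Our model assumes $|Y|\le1$, $c_0\le p\le 1-c_0$ and $c_0\le f\le 1/c_0$, for a fixed $c_0\in(0,1/4]$. It places $b$ and $p$ in Hölder balls with known exponents $\beta_b,\beta_p>0$. All Hölder balls have a fixed radius of at least 2. Put

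$$s_1=\min(\beta_b,\beta_p)/d,\qquad s_2=\max(\beta_b,\beta_p)/d,\qquad s=s_1+s_2 .$$

With $N$ pooled observations and $f$ smooth enough, the minimax rate is

$$N^{-1/2}+N^{-2s/(1+2s)} \tag{1}$$

(Robins et al., 2008, 2009; Li et al., 2011). We call $s>1/2$ the regular case and $s<1/2$ the irregular case. The estimators that attain (1) are U-statistics, which compare subjects with nearby covariates. In a network, most such pairs of subjects belong to different sites.

Suppose then that each of $L$ sites holds $m=N/L$ iid records. In an *interactive protocol* the sites write bits on a public board. The bits already written, together with shared random coins, determine which site writes next or whether to stop. Each bit may depend on the writer's data, the board and the coins. A site may write any number of times. In a *one-shot protocol* each site writes a single message, depending only on its own data and the coins. In both cases at most $B$ bits are written in total, and the estimator is a function of the board and the coins.

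We determine the optimal rate for both kinds of protocol as a function of $(N,m,B,\beta_b,\beta_p,d)$. The main difficulty is the lower bound under unrestricted interaction.

Communication limits are known for means and distributions (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020) and for whole regression functions (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). Those arguments control first order information, which does not determine the difficulty of estimating $\psi$. The closest results concern testing:

- Szabó et al. (2023) solve one-shot signal detection in Gaussian models.
- Acharya et al. (2020, 2022) treat one observation per site, with each site speaking once.
- Diakonikolas et al. (2019) test uniformity with several observations per site. Their lower bounds require that no site be revisited, and they leave general protocols open.
- Hadar et al. (2019) allow unrestricted interaction, between two parties estimating a correlation.

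Under local privacy, Butucea et al. (2023) showed that interaction helps in estimating a quadratic functional. We know of no earlier sharp communication rates for a treatment effect under low regularity.

We write $\ell=\log N$. The notation $a\lesssim a'$ means $a\le Ca'$, and $a\lessapprox a'$ means $a\le C\ell^Ca'$. Constants depend only on the constants of the model, and $N$ is large. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. Throughout we assume, for a sufficiently large constant $C_0$, that

$$L\,\ell^{C_0}\le B\le N. \tag{2}$$

The two ends of this range correspond, up to logarithms, to one number per site and to release of all the data.

## 2. The Cost of Not Pooling

### 2.1. Convergence Rate of the Optimal Protocol

For $\bullet\in\{one,int\}$, let $\mathcal R_\bullet$ be the infimum of those $t$ for which some one-shot, respectively interactive, protocol has $P(|\hat\psi-\psi|>t)\le1/4$ throughout the model. Define

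$$\varepsilon_{one}=\Big(\frac{Nm}{B}\Big)^{-\frac{s_1}{1+2s_1}},\qquad \varepsilon_{int}=\Big(B+\frac{Nm}{B}\Big)^{-\frac{s_2}{1+2s_2}},$$

$$r_\bullet=N^{-1/2}+\min\Big\{(Nm)^{-\frac{s}{1+2s}},\ (NB)^{-\frac{s}{1+2s}}+B^{-1/2}\varepsilon_\bullet\Big\}. \tag{3}$$

The upper bound uses the following condition.

**(F)** $f$ lies in a Hölder ball with exponent $\beta_f\ge\max(\beta_b,\beta_p)$, and either $f$ is known or $m^{\beta_f/d}\ge N^{1/2}$.

When $L\le m$, the last inequality holds as soon as $\beta_f\ge d$.

**Theorem 1.** *Assume (2), and let $\bullet\in\{one,int\}$.*

*(i) $r_\bullet\lessapprox\mathcal R_\bullet$, even if $f$ is known to be uniform.*

*(ii) Under (F), $\mathcal R_\bullet\lessapprox r_\bullet$. In the protocols attaining this bound each site writes at most $B/L$ bits, and the interactive protocol has two rounds.*

The first entry of the minimum in (3) is the rate obtained by averaging site-specific U-statistics. As long as $B\le m$, no protocol improves on it beyond logarithms. Once $B>m$, comparisons across sites can help, and the additional term $B^{-1/2}\varepsilon_\bullet$ appears. Without interaction this term is governed by the rougher of $b$ and $p$. With interaction it is governed by the smoother.

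### 2.2. The regular case

Let $K_0=N^{1/(2s)}$ and

$$B_{one}=\max\{K_0,\ Nm^{-2s_1}\},\qquad B_{int}=\max\Big\{K_0,\ \min\Big(Nm^{-2s_2},\,N^{\frac{1+2s_2}{1+4s_2}}\Big)\Big\}.$$

Call a protocol *efficient* if, uniformly over the model,

$$N^{1/2}(\hat\psi-\psi)=N^{-1/2}\sum_{t=1}^N\big[\{Y_t-b(X_t)\}\{A_t-p(X_t)\}-\psi\big]+o_P(1).$$

It then attains the semiparametric variance bound for the pooled data. The next theorem assumes no smoothness or knowledge of $f$.

**Theorem 2.** *Let $s>1/2$, fix $\epsilon>0$, and assume (2) and $m\ge N^\epsilon$.*

*(i) If $m\ge N^\epsilon K_0$, there is an efficient one-shot protocol in which each site writes one number.*

*(ii) If $B\ge N^\epsilon B_\bullet$, there is an efficient protocol of type $\bullet$.*

*(iii) If $m\le N^{-\epsilon}K_0$ and $B\le N^{-\epsilon}B_\bullet$, then $\mathcal R_\bullet\ge N^{-1/2+\epsilon'}$ for some $\epsilon'>0$.*

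As an example, take $\beta_b=\beta_p=d/3$. With polynomially fewer than $N^{1/4}$ sites, one number per site suffices for efficiency. With polynomially more, at least about $N^{3/4}$ bits are needed. The exponent of the required budget therefore jumps from $1/4$ to $3/4$.

For an example of the value of interaction, take $\beta_b=0.6d$, $\beta_p=0.1d$ and $L=N^{1/3}$. Then $B_{one}=N^{13/15}$, while $B_{int}=N^{5/7}$.

### 2.3. The irregular case

For $s<1/2$ the interactive rate simplifies to

$$r_{int}\asymp\{N(m+B)\}^{-s/(1+2s)}.$$

To see this, suppose $B=N^\nu>m$. Since $B\ge N/m$, we have $\nu\in[1/2,1]$ and $Nm/B\ge N^{2-2\nu}$. Also $s_2\ge s/2$. It therefore suffices that

$$\frac\nu2+\frac{s(1-\nu)}{1+s}\ge \frac{s(1+\nu)}{1+2s},$$

and this holds at $\nu=1/2$ and $\nu=1$, hence in between.

Consequently, with polynomially many sites, the pooled rate (1) can be attained only by publishing, up to logarithms, as many bits as there are subjects.

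## 3. Distributed U-statistic Estimators

### 3.1. The Building Blocks

A *resolution* $k$ is a power of $2^d$, and we round prescribed resolutions up to such a power. Partition $[0,1]^d$ into $k$ congruent cubes. Let $\mathcal V_k$ be the space of piecewise polynomials of a fixed degree exceeding all the Hölder exponents in use. Let $\Lambda_k$ and $\Pi_k$ be the projections onto $\mathcal V_k$ in $L_2(dx)$ and $L_2(f)$. Both act cube by cube and are uniformly bounded in sup norm. Hence both approximate a $\beta$-Hölder function to order $k^{-\beta/d}$ in sup norm.

The following lemma uses a Neumann series, the device behind the higher order corrections of Li et al. (2011) and Liu et al. (2017).

**Lemma 3.** *Let $\kappa(x,x')$ be a symmetric matrix of fixed size and of norm $O(k)$, vanishing unless $x$ and $x'$ lie in the same cube. Suppose $G(x)=E\kappa(x,X)$ has spectrum in $[c,1/c]$ for a constant $c>0$. From $n$ records, where $k\ell^3\le n\le N$, one can construct $\hat\Omega(x)$, using only the records in the cube of $x$, with the following properties. Uniformly in $x$, $E\hat\Omega(x)-G(x)^{-1}$ is negligible,*

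$$E\|\hat\Omega(x)\|^2\lesssim1,\qquad E\|\hat\Omega(x)-E\hat\Omega(x)\|^2\lessapprox k/n,$$

*and $var\int tr(h\hat\Omega)\,dx\lessapprox\|h\|_2^2/n$ for every matrix function $h$.*

**Proof.** Split the records into $J=\lceil\ell^2\rceil$ batches. Let $\hat G_l(x)$ be the mean of $\kappa(x,X)$ in batch $l$, and put

$$\hat\Omega=c\sum_{r=0}^J\prod_{l=1}^r(I-c\hat G_l).$$

Then $E\hat\Omega=G^{-1}\{I-(I-cG)^{J+1}\}$, which gives the bias. Since $E\|\hat G_l-G\|^2\lesssim kJ/n\to0$, each factor has root mean square norm at most $1-c^2/2$. This gives the second moment.

For each $l$ we can write $\hat\Omega=\Omega_l-H_l\hat G_lH_l'$, where $\Omega_l,H_l,H_l'$ do not involve batch $l$ and $E\|H_l\|^2\|H_l'\|^2\lesssim1$. Given the other batches, $\hat\Omega$ is thus an affine function of a sample mean. The Efron–Stein inequality over batches bounds the pointwise variance by a multiple of $J^2k/n$. With Cauchy–Schwarz on the cube $Q(X)$ containing $X$, it bounds the last variance by a multiple of

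$$\sum_l\frac Jn\,E\Big[k\int_{Q(X)}\|h\|^2\|H_l\|^2\|H_l'\|^2dx\Big]\lesssim \frac{J^2\|h\|_2^2}{n}.\qquad\square$$

We describe protocols as if real numbers could be written. Given the cube indices, all numbers written and all Lipschitz constants of the estimators are at most $\exp(C\ell^3)$. Keeping $\ell^4$ binary digits on each side of the point therefore causes negligible error. A record, with its batch label, costs $\lessapprox1$ bits.

### 3.2. Bias and Variance Properties: Proof of Theorem 1(ii)

Put $g=bf$, which is $\beta_b$-Hölder under (F). With $\langle\cdot,\cdot\rangle$ the Lebesgue inner product,

$$\psi=E[AY]-\langle g,p\rangle .$$

One number per site estimates $E[AY]$ at rate $N^{-1/2}$, so we consider only $\langle g,p\rangle$.

Each site uses six equal parts of its data to form two independent copies of the following construction.

From one part it computes an estimator $\hat w$ of $1/f$. If $f$ is known, then $\hat w=1/f$. Otherwise $\hat w$ comes from Lemma 3, with $\kappa$ the kernel of $\Lambda_k$ at resolution $m/\ell^4$. From a second part the site forms the signed measure $\hat g$, the average of $Y\delta_X$. From a third it forms $\hat p$, the average of $A\hat w(X)\delta_X$.

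The means of these measures have densities $g$ and $\tilde p=pfE\hat w$. By (F), $\|\tilde p-p\|_\infty\lessapprox N^{-1/2}$. Hence

$$|\langle\Lambda_Kg,\tilde p\rangle-\langle g,p\rangle|\lessapprox K^{-s}+N^{-1/2}. \tag{4}$$

Suppose we average either measure over some sites, using equally many records from each and $n$ records in all. By Lemma 3, the integral of a function $h$ against this average has variance $\lessapprox\|h\|_2^2/n$.

Let $P$ be an orthogonal projection of rank $r$ onto a subspace of some $\mathcal V_k$. If $\hat g$ and $\hat p$ are independent averages of $n_1$ and $n_2$ records, then $\langle P\hat g,P\hat p\rangle$ is unbiased for $\langle Pg,P\tilde p\rangle$, and

$$var\langle P\hat g,P\hat p\rangle\lessapprox\frac{\|Pg\|_2^2}{n_2}+\frac{\|P\tilde p\|_2^2}{n_1}+\frac r{n_1n_2}. \tag{5}$$

**Averaging.** Each site writes its own $\langle\Lambda_k\hat g,\Lambda_k\hat p\rangle$. The average of these numbers has variance

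$$\lessapprox N^{-1}+k/(Nm). \tag{6}$$

Taking $k=(Nm)^{1/(1+2s)}$ gives the first entry of the minimum in (3).

We use the next two protocols only when the second entry is smaller. In that case $B>m$, and so $B\ge N^{1/2}$. Put $K=(NB)^{1/(1+2s)}$, so that $K/(NB)\asymp K^{-2s}$. Both protocols estimate a low resolution part and a high resolution part separately. If the low resolution exceeds $K$, the high part is omitted.

**Two rounds.** In the first round each site publishes $\lfloor B/(L\ell^C)\rfloor$ weighted records from each measure of its second copy. This gives public measures $\hat g^\circ$ and $\hat p^\circ$. Let $\hat g,\hat p$ be the averages of the first copies over all sites. In the second round, one number per site suffices to integrate a public function against $\hat g$ or $\hat p$. Comparing a small public sample with a large private one is the idea of the bipartite test of Diakonikolas et al. (2019).

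Let $k=(B+Nm/B)^{1/(1+2s_2)}$, so that

$$k^{-2s_2}/B\asymp k/(B^2+Nm)\asymp\varepsilon_{int}^2/B.$$

For $P=\Lambda_K-\Lambda_k$, use $\langle P\hat g,P\hat p^\circ\rangle$ if $\beta_b\ge\beta_p$, and $\langle P\hat g^\circ,P\hat p\rangle$ otherwise. By (5), the variance is $\lessapprox k^{-2s_2}/B+N^{-1}+K/(NB)$.

For the low part $\langle\Lambda_kg,\tilde p\rangle$, use averaging if $Nm\ge B^2$. Otherwise use

$$\langle\Lambda_k\hat g,\hat p^\circ\rangle+\langle\Lambda_k\hat g^\circ,\hat p\rangle-\langle\Lambda_k\hat g^\circ,\hat p^\circ\rangle .$$

The error of this estimator is

$$\langle\Lambda_k(\hat g-g),\hat p^\circ\rangle+\langle\Lambda_k\hat g^\circ,\hat p-\tilde p\rangle-\langle\Lambda_k(\hat g^\circ-g),\hat p^\circ-\tilde p\rangle,$$

which has mean zero and variance $\lessapprox N^{-1}+k/B^2$. In either case the low part has variance $\lessapprox N^{-1}+k/(B^2+Nm)$. Together with (4), this gives $r_{int}$.

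**One shot.** Use averaging at resolution $k_1=\max\{m,(Nm/B)^{1/(1+2s_1)}\}$. By (6), its variance is $\lessapprox N^{-1}+\varepsilon_{one}^2/B$.

For each resolution $k\in[k_1,K)$, write $\Lambda_{2^dk}-\Lambda_k=\sum_QP_Q$, where $P_Q$ has bounded rank and is supported on the cube $Q$ of resolution $k$. Divide the sites into groups holding $n\asymp\min(N,k^{1+2s_1})$ records each. Using the shared coins, each group selects each cube independently with probability $q=B/(N\ell^C)$. Its sites publish their weighted records in the selected cubes. Since $m\lessapprox k$, Bernstein's inequality shows that each site publishes $\lessapprox1+qm$ records, except with negligible probability. For $C$ and $C_0$ large this respects the budget. On the exceptional event the messages are truncated.

With $\hat g,\hat p$ now the group averages, the board determines

$$q^{-1}\sum_{Q\text{ selected}}\langle P_Q\hat g,P_Q\hat p\rangle . \tag{7}$$

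Both $E\|P_Q\hat g\|_2^2$ and $E\|P_Q\hat p\|_2^2$ are $\lessapprox k^{-1-2s_1}+n^{-1}\lesssim n^{-1}$. The selection of cubes therefore contributes variance $\lessapprox k/(qn^2)$. By (5), the sum over all cubes has variance $\lessapprox k/n^2$. Averaging (7) over the groups gives an unbiased estimator of $\sum_Q\langle P_Qg,P_Q\tilde p\rangle$ with variance

$$\lessapprox\frac{k}{qnN}\lessapprox\frac1B\Big(k^{-2s_1}+\frac kN\Big). \tag{8}$$

There are $O(\ell)$ resolutions. Adding standard deviations and using (4) gives $r_{one}$. $\square$

### 3.3. Efficient Estimation: Proof of Theorem 2(i) and (ii)

Here $f$ is only bounded above and below. Let $\varphi$ be a polynomial basis on each cube, orthonormal for the uniform probability on that cube. Apply Lemma 3 to half of a sample of size $n\ge 2k\ell^3$, with $\kappa(x,x')=k\varphi(x')\varphi(x')^T1\{x'\in Q(x)\}$. Let $\hat v(x)$ be the mean of $k\varphi(X)Y1\{X\in Q(x)\}$ over the other half, and put $\hat b=\varphi^T\hat\Omega\hat v$. Conditioning on $\hat\Omega$ and applying the lemma shows that $E\hat b-\Pi_kb$ is uniformly negligible, and that

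$$\sup_x var\,\hat b(x)\lessapprox k/n,\qquad var\langle h,\hat b\rangle_f\lessapprox\|h\|_2^2/n. \tag{9}$$

In this subsection $\hat p$ denotes the same construction applied to $A$. We call $k=n/\ell^{C'}$ the *maximal resolution*. The constant $C'$ is chosen so large that $k/n$, multiplied by any of the logarithmic factors arising from (9) or from sample splitting, tends to zero.

Each site reserves a fraction $1/\ell$ of its records for constructing independent estimators $\hat b_i$ and $\hat p_i$. It writes the mean of $(Y-\hat b_i)(A-\hat p_i)$ over its remaining records, and $\hat\psi$ is the average of these numbers. This is the three-way splitting of Newey and Robins (2018). In all cases below, the pointwise mean squared errors of $\hat b_i$ and $\hat p_i$ tend to zero uniformly. Conditioning on the reserved records gives

$$\hat\psi=\frac1N\sum_t\{Y_t-b(X_t)\}\{A_t-p(X_t)\}+\mathrm{Rem}+o_P(N^{-1/2}),$$

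where $\mathrm{Rem}=L^{-1}\sum_i\langle b-\hat b_i,p-\hat p_i\rangle_f$. If $K$ is the larger of the two resolutions, then, up to a negligible term,

$$E\,\mathrm{Rem}=\langle(I-\Pi_K)b,(I-\Pi_K)p\rangle_f=O(K^{-s}). \tag{10}$$

**Part (i).** Compute both estimators within each site, at maximal resolution. By (9), $var(\mathrm{Rem})=o(N^{-1})$. If $m\ge N^\epsilon K_0$, then (10) is $o(N^{-1/2})$.

**Part (ii), interactive protocols.** Suppose $\beta_b\ge\beta_p$; otherwise interchange $Y$ and $A$. The sites first publish a total of about $B/\ell^C$ reserved records. All sites use the same $\hat p$, computed at maximal resolution from half of these records. Since $B\ge N^\epsilon K_0$, (10) is $o(N^{-1/2})$.

If $B\ge N^{1+\epsilon}m^{-2s_2}$, compute $\hat b_i$ within each site at maximal resolution, from unpublished reserved records. Then

$$var(\mathrm{Rem})\lessapprox E\|p-\hat p\|_2^2/N+m^{-2s_2}/B,$$

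and so $var(\mathrm{Rem})=o(N^{-1})$.

Otherwise $B\ge N^{\epsilon+(1+2s_2)/(1+4s_2)}$. Use a common $\hat b$, computed from the other half of the public records at resolution $B^{1/(1+2s_2)}$. This $\hat b$ is orthogonal to $(I-\Pi_K)p$. Up to a negligible term, therefore,

$$var(\mathrm{Rem})\lessapprox E\|b-\hat b\|_2^2/B\lessapprox B^{-(1+4s_2)/(1+2s_2)}\le N^{-1-\epsilon}.$$

**Part (ii), one-shot protocols.** Start from the estimator of part (i), at resolution $k_1$, and let $K=N^{\epsilon/2}K_0$. By (10), it suffices to subtract estimators of

$$\langle(\Pi_{2^dk}-\Pi_k)b,(\Pi_{2^dk}-\Pi_k)p\rangle_f,\qquad k_1\le k<K,$$

whose total error is $o_P(N^{-1/2})$.

Use the groups and selected cubes of Section 3.2, now publishing unweighted records. The ratio $n/k$ is at least a positive power of $N$, so (9) applies. From one third of a group's data form $\hat b_\Delta$, the difference of the estimators at resolutions $2^dk$ and $k$. From another third form $\hat p_\Delta$. Their pointwise second moments are $\lessapprox k^{-2s_1}+k/n\lesssim k/n$.

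Let $T_Q$ be the mean of $1_Q\hat b_\Delta\hat p_\Delta$ over the last third. It uses only records in $Q$. We have $ET_Q^2\lessapprox n^{-2}$, and (9) gives $var\sum_QT_Q\lessapprox k/n^2$. Replace the summands of (7) by $T_Q$. The bias is then negligible and (8) holds again. When $B\ge N^\epsilon B_{one}$, (8) is $\lessapprox N^{-1-\epsilon/2}$. $\square$

## 4. Second Order Information in a Transcript

### 4.1. A Poisson Experiment

Let $m\le k\lesssim N^2$, $\lambda=m\ell^2/k$, and $\theta=(u,v)\in[-1/4,1/4]^k\times[-1/4,1/4]^k$. Suppose site $i$ observes independent counts

$$W_{ij}^\pm\sim\text{Poisson}\{\lambda(1\pm\theta_j)\},\qquad j=1,\dots,2k.$$

Fix a deterministic protocol with budget $B\ge L$. Let $M$ be its transcript, that is, the final content of the board, and let $\mathsf P_\theta$ be the probability mass function of $M$. For each transcript $\pi$ there are sets $\mathcal E_i(\pi)$ such that

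$$\{M=\pi\}=\bigcap_i\{W_i\in\mathcal E_i(\pi)\}. \tag{11}$$

Indeed, $\mathcal E_i(\pi)$ consists of the inputs on which site $i$ would write the bits that $\pi$ attributes to it.

Split the counts as $W=R+Z$, with independent

$$R_{ij}^\pm\sim\text{Poisson}(\lambda/2),\qquad Z_{ij}^\pm\sim\text{Poisson}\{\lambda(1/2\pm\theta_j)\}.$$

The law of $R$ does not depend on $\theta$. Put $S_{ij}=R_{ij}^+-R_{ij}^-$ and $D_{ij}=R_{ij}^++R_{ij}^-$, so that $ES_{ij}=0$ and $ES_{ij}^2=ED_{ij}=\lambda$. Write $S_i=(S_i^u,S_i^v)$.

A star denotes conditioning on $(M,Z,\theta)$. By (11), the vectors $R_i$ remain independent under this conditioning, and the conditional law of $R_i$ depends only on $(\mathcal E_i(M),Z_i)$. For either half of the coordinates, define

$$a_i=E_*S_i,\qquad C_i=cov_*(S_i),\qquad \Delta_i=diag(E_*D_{ij}).$$

Below, $I(\cdot\,;\cdot)$ is mutual information. The powers of $\ell$ hidden in this section are absolute constants.

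**Lemma 4.** *For fixed or random $\theta$, and for either half of the coordinates, each of the following is $\lessapprox B$:*

$$\sum_iE\|a_i\|^2,\qquad \sum_{i,j}E\big(\sqrt{E_*D_{ij}}-\sqrt\lambda\big)^2,\qquad -\lambda\sum_iE\log\det\frac{I+C_i/\lambda}2 .$$

**Proof.** Let $\nu_0$ be the mass function of $R_{ij}=(R_{ij}^+,R_{ij}^-)$. Let $\nu_{ij}$ be its conditional mass function given $(M,Z)$, or given $(M,Z,R_{i1},\dots,R_{i,j-1})$. With either choice, independence and the chain rule give

$$\sum_{i,j}E\|\sqrt{\nu_{ij}}-\sqrt{\nu_0}\|^2\le\sum_{i,j}E\,KL(\nu_{ij}\|\nu_0)\le I(R;M|Z)\le B.$$

Put $e_{ij}=\|D(\sqrt{\nu_{ij}}-\sqrt{\nu_0})\|$, where $D$ acts by multiplication. Since $E\nu_{ij}=\nu_0$ and $\lambda\le\ell^2$, the values $D>\ell^3$ contribute negligibly to $Ee_{ij}^2$. Thus

$$\sum_{i,j}Ee_{ij}^2\lessapprox B. \tag{12}$$

Drop the subscripts, and let $\mu_1,\mu_2$ be the first two moments of $S$ under $\nu$. As $|S|\le D$ and $\sqrt D\le D$, the Cauchy–Schwarz and triangle inequalities give

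$$|\mu_1|\le2e,\qquad|\sqrt{\mu_2}-\sqrt\lambda|\le e,\qquad|\sqrt{E_\nu D}-\sqrt\lambda|\le e .$$

The first choice of $\nu_{ij}$ now proves the first two claims.

For the third claim use the second choice. The $j$th Cholesky pivot of $\lambda I+C_i$ is the minimum of $t^T(\lambda I+C_i)t$ over vectors with $t_j=1$ and $t_{j'}=0$ for $j'>j$. It is therefore at least $\lambda+E_*(\mu_2-\mu_1^2)$. By Jensen's inequality,

$$E\log\det\frac{I+C_i/\lambda}2\ge\sum_jE\log\frac{\lambda+\mu_2-\mu_1^2}{2\lambda}.$$

Let $z=(\lambda+\mu_2)/(2\lambda)$. Then $Ez=1$ and $(z-1)^2/z\le(\sqrt{\mu_2}-\sqrt\lambda)^2/\lambda$. Using $\log z\ge1-1/z$, we obtain

$$\log\frac{\lambda+\mu_2-\mu_1^2}{2\lambda}\ge\log z-\frac{\mu_1^2}\lambda\ge(z-1)-\frac{(z-1)^2}z-\frac{\mu_1^2}\lambda\ge(z-1)-\frac{5e^2}\lambda .$$

Take expectations and apply (12). $\square$

A small change from $\theta$ to $\theta+t$ can be made by changing the law of $R$ alone. The likelihood ratio is $\prod_{i,j}(1+2t_j)^{R_{ij}^+}(1-2t_j)^{R_{ij}^-}$. Differentiating at $t=0$ and using (11) gives

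$$\nabla\log\mathsf P_\theta(M)=2\sum_iE[S_i|M,\theta], \tag{13}$$

$$\frac{\sum_j\partial_{u_j}\partial_{v_j}\mathsf P_\theta(M)}{\mathsf P_\theta(M)}=4\sum_{i,i'}E[\langle S_i^u,S_{i'}^v\rangle|M,\theta], \tag{14}$$

$$-\nabla_u^2\log\mathsf P_\theta(M)=4\sum_i\{E[\Delta_i|M,\theta]-cov(S_i^u|M,\theta)\}\preceq4\sum_iE[\Delta_i-C_i|M,\theta]. \tag{15}$$

In (15), $\Delta_i$ and $C_i$ refer to the $u$ coordinates.

For $i\ne i'$, conditional independence gives $E\langle a_i,a_{i'}\rangle=E\langle S_i,S_{i'}\rangle=0$. Hence (13) and Lemma 4 imply

$$E_\theta\|\nabla\log\mathsf P_\theta(M)\|^2\lessapprox B. \tag{16}$$

This is a first order bound of the kind proved by Barnes et al. (2020). The next two theorems are its second order counterparts.

### 4.2. The Second Order Score

**Theorem 5.** *Uniformly in $\theta$, the second moment of (14) is $\lessapprox N(m+B)/k$.*

**Proof.** The terms with $i=i'$ contribute at most a multiple of

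$$E\Big(\sum_i\langle S_i^u,S_i^v\rangle\Big)^2=Lk\lambda^2\lessapprox Nm/k.$$

The sum over $i\ne i'$ is four times the average, over all sets $\mathcal G$ of sites, of

$$T_{\mathcal G}=\Big\langle\sum_{i\in\mathcal G}S_i^u,\sum_{i\notin\mathcal G}S_i^v\Big\rangle .$$

By Jensen's inequality it suffices to bound $E(E_*T_{\mathcal G})^2$ when $L_1=|\mathcal G|$ and $L_2=L-L_1$ are both positive.

Let $\zeta,\zeta'$ be independent $N(0,I_k)$ vectors, independent of everything else, and put

$$F=\frac1{\sqrt2}\Big(\zeta+\frac{\sum_{i\in\mathcal G}S_i^u}{\sqrt{L_1\lambda}}\Big),\qquad F'=\frac1{\sqrt2}\Big(\zeta'+\frac{\sum_{i\notin\mathcal G}S_i^v}{\sqrt{L_2\lambda}}\Big).$$

Then $E\langle F,F'\rangle^2=k$ and $E_*T_{\mathcal G}=2\lambda\sqrt{L_1L_2}\,E_*\langle F,F'\rangle$.

The vectors $F$ and $F'$ are conditionally independent. Their conditional covariances $\Sigma$ and $\Sigma'$ are the averages of $(I+C_i/\lambda)/2$ over the two groups, for the respective halves of the coordinates. The eigenvalues of $\Sigma\Sigma'$ are positive, and $t\ge1+\log t$. Therefore

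$$var_*\langle F,F'\rangle\ge tr(\Sigma\Sigma')\ge k+\log\det\Sigma+\log\det\Sigma'.$$

Concavity of $\log\det$ and Lemma 4 now give

$$E\big(E_*\langle F,F'\rangle\big)^2=k-E\,var_*\langle F,F'\rangle\lessapprox\frac B{\lambda L_1}+\frac B{\lambda L_2}.$$

Hence $E(E_*T_{\mathcal G})^2\lessapprox\lambda LB\lessapprox NB/k$. $\square$

### 4.3. Information About a Correlation Between the Nuisances

Theorem 5 conditions on $\theta$. It does not account for the term $B^{-1/2}\varepsilon_\bullet$ in (3), which arises because the unknown part of $\theta$ itself acts as noise. For that term we need a bound that averages over $\theta$.

Let $\xi,\eta\in\mathbb R^k$ be centered Gaussian vectors whose coordinates have variance at most 2. Let $\delta_1\le\delta_2\le\ell^{-2}$, with $\delta_1$ at least a fixed negative power of $N$. Set

$$u_j=\vartheta(\delta_1\xi_j),\qquad v_j=\vartheta(\delta_2\eta_j),$$

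where $\vartheta$ is a fixed smooth function with bounded derivatives, $|\vartheta|<1/4$, and $\vartheta(t)=t$ on $[-1/8,1/8]$.

Except with negligible probability, all coordinates of $(\xi,\eta)$ are at most $\ell$ in absolute value, and $\vartheta$ then acts as the identity. By (13)–(15), every integrand below has second moment bounded by a power of $N$. Treating $\vartheta$ as the identity when differentiating therefore changes expectations negligibly, and we do so.

**Theorem 6.** *Let $\xi=\zeta+\gamma\eta$, where $\zeta,\eta$ are independent $N(0,I_k)$ and $0\le\gamma\le1$. Let $\mathcal J(\gamma)$ be the Fisher information for $\gamma$ in the marginal law of $M$. Then*

$$\mathcal J(\gamma)\lessapprox\delta_2^2B+\delta_1^2\delta_2^2\,Nm/k .$$

*For a one-shot protocol, $\delta_2^2B$ may be replaced by $\delta_1^2B$.*

We use two published inequalities for a standard Gaussian vector $V$ of any dimension.

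- (Gross, 1975) For smooth positive $h$,
$$E[h(V)\log h(V)]-Eh(V)\log Eh(V)\le\tfrac12E[\|\nabla h(V)\|^2/h(V)].$$
- (Talagrand, 1996) Every law $\nu$ admits a coupling of $V'\sim\nu$ with $V$ such that $E\|V'-V\|^2\le2KL\{\nu\,\|\,N(0,I)\}$.

**Proof.** *Step 1: integration by parts.* Let $H=\log\mathsf P_\theta(M)$, regarded as a function of $(\xi,\eta)$. The score for $\gamma$ in $(\xi,\eta)$ is $T=\langle\xi-\gamma\eta,\eta\rangle$, so $\mathcal J=E\{E[T|M]^2\}$.

Let $V$ be any standard Gaussian vector generated from $(\eta,M)$ and independent randomness. Given $(\eta,M,V)$, the density of $\xi$ is proportional to $e^{-\Phi}$, where $\Phi=\|\xi-\gamma\eta\|^2/2-H$. Put $U=\langle\nabla_\xi\Phi,V\rangle$. Integration by parts in $\xi$ gives

$$E[U|\eta,M,V]=0,\qquad E[TU]=E\langle\eta,V\rangle,\qquad EU^2=E\|V\|^2-E[V^T\nabla_\xi^2H\,V].$$

Since $E[U|M]=0$, we have $\mathcal J\le E(T-U)^2$. Also $ET^2=E\|\eta\|^2$, and $V$ is independent of $Z$ given $(\xi,\eta,M)$. Thus, by (15) and up to a negligible term,

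$$\mathcal J\le E\|\eta-V\|^2+4\delta_1^2\sum_iE[V^T(\Delta_i-C_i)V]. \tag{17}$$

*Step 2: the quadratic forms.* Let $\iota_i=I(V;C_i,\Delta_i)$. For a fixed matrix $\Gamma\succeq0$,

$$E\exp\{V^T(I-\Gamma)V/4\}=\det\{(I+\Gamma)/2\}^{-1/2}.$$

For a random $\Gamma\succeq0$, apply the entropy inequality $E_\nu h\le KL(\nu\|\nu_0)+\log E_{\nu_0}e^h$ conditionally on $\Gamma$. This gives

$$E[V^T(I-\Gamma)V]\le4I(V;\Gamma)-2E\log\det\{(I+\Gamma)/2\}. \tag{18}$$

With $\Gamma=C_i/\lambda$, Lemma 4 yields

$$\sum_iE[V^T(\lambda I-C_i)V]\lessapprox B+\lambda\sum_i\iota_i .$$

Next put $t_{ij}=E_*D_{ij}/\lambda-1$ and $\bar t_{ij}=\min(t_{ij},1)$. Then $|\bar t_{ij}|\le1$ and $E\bar t_{ij}\le0$. Apply (18) with $\Gamma=diag(1-\bar t_{ij})$, and use $-2\log(1-t/2)\le t+t^2$ for $|t|\le1$. We obtain

$$\sum_jE[V_j^2\bar t_{ij}]\le4\iota_i+\sum_jE\bar t_{ij}^{\,2}.$$

Up to a negligible term, $E[V_j^2(t_{ij}-\bar t_{ij})]\le\ell^2E(t_{ij}-\bar t_{ij})$. Moreover $\bar t^{\,2}+(t-\bar t)\lesssim(\sqrt{1+t}-1)^2$ for $t\ge-1$. The second bound of Lemma 4 therefore gives

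$$\sum_iE[V^T(\Delta_i-\lambda I)V]\lessapprox B+\lambda\sum_i\iota_i .$$

Substituting both bounds in (17),

$$\mathcal J\lessapprox E\|\eta-V\|^2+\delta_1^2\Big(B+\lambda\sum_i\iota_i\Big). \tag{19}$$

*Step 3: one-shot protocols.* Comparing the law of $Z_i$ with its law at $\theta=0$ gives

$$I(\xi,\eta;R_i,Z_i)=I(\xi,\eta;Z_i)\le4\lambda E\|\theta\|^2\lesssim\lambda k\delta_2^2. \tag{20}$$

In a one-shot protocol, $\mathcal E_i(M)$ depends only on the message of site $i$. Hence $(C_i,\Delta_i)$ is a function of $(R_i,Z_i)$. Take $V=\eta$. Then (20) bounds $\iota_i$, and (19) proves the claim because $L\lambda^2k\lessapprox Nm/k$.

*Step 4: interactive protocols.* Now every site can learn about $\eta$ from the board, and the choice $V=\eta$ would charge this information to each of the $L$ sites. We choose $V$ so that it is charged only once.

Apply Gross's inequality to $\mathsf P_\theta(\pi)$ as a function of $(\zeta,\eta)$, and sum over $\pi$. With (16), this gives

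$$I(\eta;M)\le I(\zeta,\eta;M)\lessapprox\delta_2^2B .$$

(See Aras et al. (2019) for this use of the inequality.) For each $\pi$, apply Talagrand's inequality to the law of $\eta$ given $M=\pi$. This produces a standard Gaussian vector $V$, generated from $(\eta,M)$ and *independent of* $M$, with

$$E\|\eta-V\|^2\le2I(\eta;M)\lessapprox\delta_2^2B. \tag{21}$$

Let $\mathsf X=(R_i,Z_i)$, and let $\mathsf X'$ consist of $(\xi,\eta)$ and the corresponding variables of all other sites. Then

$$\iota_i\le I(V;M,Z_i)=I(V;Z_i|M)\le I(\mathsf X';\mathsf X|M)\le I(\mathsf X';\mathsf X)\lesssim\lambda k\delta_2^2 .$$

The last step is (20). For the step before it, write $I(\mathsf X';\mathsf X)$ as the divergence of the joint law from the product of the marginals, and apply the chain rule over $M$. By (11), the product law remains a product after conditioning on $M$, so the conditional divergence is at least $I(\mathsf X';\mathsf X|M)$. The theorem now follows from (19) and (21). $\square$

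## 5. Lower Bounds on the Convergence Rate

### 5.1. Reduction to the Poisson Experiment

Suppose $\beta_b\ge\beta_p$; otherwise interchange $Y$ and $2A-1$ below. Let $\omega$ be a nonzero smooth function with $0\le\omega\le1$, supported in the interior of the unit cube. Let $\omega_j$ be its rescaling to the $j$th cube $Q_j$ of resolution $k$. Take $X$ uniform. For $X\in Q_j$ and $y,a\in\{-1,1\}$, set

$$P(Y=y,\,2A-1=a\,|\,X)=\tfrac14\{1+\tfrac12(yu_j+av_j)\,\omega_j(X)\}.$$

On $Q_j$ we then have $b=u_j\omega_j/2$ and $p=1/2+v_j\omega_j/4$, and

$$\psi=-\frac{\int\omega^2}{8k}\sum_ju_jv_j. \tag{22}$$

A site can simulate its records from its Poisson counts. Listed in random order, the counted events are iid pairs consisting of a uniform coordinate $j\le2k$ and a sign with mean $\theta_j$. There are at least $m$ of them, except with negligible probability. For an event belonging to $u_j$, draw $X$ uniformly from $Q_j$ and let $A$ be a fair coin. With probability $\omega_j(X)$ let $Y$ be the observed sign, and otherwise let it be a fair sign. For an event belonging to $v_j$, interchange $Y$ and $2A-1$.

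Thus any protocol for the records becomes a protocol of the same type for the counts. The bounds of Section 4 hold for each value of the coins and of the simulation variables. The total variation bounds derived from them therefore hold for randomized protocols.

We compare two Gaussian priors as in Section 4.3. Under both, the pairs $(\xi_j,\eta_j)$ are iid. Their covariance is $0$ under one prior and $\gamma_0$ under the other. Suppose that

$$\delta_1\lesssim k^{-s_2}/\ell^2,\qquad\delta_2\lesssim k^{-s_1}/\ell^2,\qquad\gamma_0\sqrt k\to\infty. \tag{23}$$

Then both priors give the model probability tending to one. By (22), they separate $\psi$ by a multiple of $\gamma_0\delta_1\delta_2$, also with probability tending to one. Hence, if the total variation distance between the two laws of $M$ tends to zero,

$$\gamma_0\delta_1\delta_2\lesssim\mathcal R_\bullet . \tag{24}$$

### 5.2. Proof of Theorem 1(i) and Theorem 2(iii)

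The bound $N^{-1/2}$ follows from the parametric submodel in which $X$ is uniform and the four probabilities are $(1+tay)/4$.

In each case below, the square of the rate to be proved is $\lesssim k/(Nm)$. If $k<m$, that rate is $O(N^{-1/2})$, so we may assume $k\ge m$. Let $\ell^{C_1}$, with $C_1\ge1$, bound the logarithmic factors in Theorems 5 and 6, and put $C_2=2C_1+2$.

**(a) All protocols.** Take

$$k=\{N(m+B)\}^{1/(1+2s)},\qquad\delta_1=k^{-s_2}\ell^{-C_2},\qquad\delta_2=k^{-s_1}\ell^{-C_2}.$$

Let $(\xi_j,\eta_j)$ have unit variances and correlation $\gamma\in[0,1/2]$. The derivative of a bivariate normal density in its correlation equals its mixed second derivative. Hence

$$\partial_\gamma E\,\mathsf P_\theta(\pi)=E\sum_j\partial_{\xi_j}\partial_{\eta_j}\mathsf P_\theta(\pi).$$

Sum absolute values over $\pi$, and apply Cauchy–Schwarz and Theorem 5. The squared total variation distance between $\gamma=0$ and $\gamma_0=1/2$ is at most a multiple of

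$$\ell^{C_1}\delta_1^2\delta_2^2N(m+B)/k+o(1)\to0.$$

By (24), $\{N(m+B)\}^{-s/(1+2s)}\lessapprox\mathcal R_\bullet$.

**(b) Interactive protocols.** If $B\le m$, then (a) is all that is needed. Suppose $B>m$, so that $B\ge N^{1/2}$. Take

$$k=(B+Nm/B)^{1/(1+2s_2)},\qquad\delta_1=\delta_2=\delta=k^{-s_2}\ell^{-C_2},\qquad\gamma_0=(\ell^{C_1}\delta\sqrt B)^{-1}.$$

If $\gamma_0>1$, then $B^{-1/2}\varepsilon_{int}\lessapprox1/B\le N^{-1/2}$, and there is nothing to prove.

Otherwise (23) holds, since $k^{1+2s_2}\ge B$. Since also $\delta^2Nm/k\le B$, Theorem 6 gives $\mathcal J\lesssim\ell^{C_1}\delta^2B$. The total variation distance is at most $\int_0^{\gamma_0}\sqrt{\mathcal J(\gamma)}\,d\gamma$, which tends to zero. By (24), $B^{-1/2}\varepsilon_{int}\lessapprox\mathcal R_{int}$.

**(c) One-shot protocols.** Take

$$k=\min\{(Nm)^{1/(1+2s)},\ (Nm/B)^{1/(1+2s_1)}\},\qquad t=\{k/(Nm)\}^{1/2}.$$

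Then $t\asymp\min\{(Nm)^{-s/(1+2s)},B^{-1/2}\varepsilon_{one}\}$. Moreover $t\lesssim k^{-s}$ and $t\lesssim k^{-s_1}B^{-1/2}$.

Put $\delta_2=k^{-s_1}\ell^{-C_2}$, $\delta_1=tk^{s_1}\ell^{-C_2-1}$ and $\gamma_0=1$. Then $\delta_1\le\delta_2$, condition (23) holds, and Theorem 6 gives $\sup_\gamma\mathcal J\to0$. By (24), $t\lessapprox\mathcal R_{one}$.

Since $\min(x,y+z)\le\min(x,y)+\min(x,z)$ for positive numbers, these bounds prove Theorem 1(i). Under the hypotheses of Theorem 2(iii), both entries of the minimum in (3) exceed $N^{-1/2}$ by a positive power of $N$. This proves that statement as well. $\square$

## 6. Inference on $\tau$

Following Li et al. (2011), we now assume that $b-\tau p$, rather than $b$, lies in the Hölder ball with exponent $\beta_b$.

**Theorem 7.** *In this model, Theorems 1 and 2 hold, under their other hypotheses, with $\tau$ in place of $\psi$. Efficiency now means uniform asymptotic linearity with influence function*

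$$\frac{\{Y-b(X)-\tau(A-p(X))\}\{A-p(X)\}}{E[var(A|X)]}.$$

**Proof.** Apart from negligible rounding, every estimator of Section 3 is linear in the response. Write it as $\hat\psi(Y)$. Run the protocol for the responses $Y$ and $A$, with the same splits and coins, and let $\hat\tau=\hat\psi(Y)/\hat\psi(A)$. Then

$$\hat\tau-\tau=\hat\psi(Y-\tau A)/\hat\psi(A).$$

The response $Y-\tau A$ is bounded, because $|\tau|\le2$. It has a $\beta_b$-Hölder regression, and its expected conditional covariance with $A$ is zero. Section 3 therefore applies to the numerator.

For the denominator, replacing the response by $A$ changes the bias bound to $K^{-2\beta_p/d}$, which tends to zero at a polynomial rate. The variance bounds for the averaging and one-shot protocols use only $s_1$ and are unchanged. The variances for the two-round protocols are at most their former bounds plus a term $\lessapprox1/B$. Hence $\hat\psi(A)$ is uniformly consistent for $E[var(A|X)]\ge c_0(1-c_0)$. The upper bounds and the efficiency statements follow.

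In the family of Section 5.1, $E[var(A|X)]\in[1/5,1/4]$. The priors therefore separate $\tau$ by the same order as $\psi$. Also $|\tau|\lesssim\|u\|_\infty\|v\|_\infty$, so $b-\tau p$ lies in the required ball with probability tending to one. In the parametric submodel, $\tau=2t$. The lower bounds thus carry over. $\square$

## 7. Discussion

Li et al. (2011) showed that U-statistics can remove the confounding bias left by first order methods, and pointed to the computation of these statistics as an unsolved practical problem. When the data are divided among sites, our results identify the part of that cost that no algorithm can avoid. Several issues remain.

First, we have taken the sites to be of equal size and to share one distribution, and the Hölder exponents to be known. We have not determined the logarithmic factors.

Second, condition (F) asks for more smoothness of an unknown density than the pooled theory does. Theorem 2 shows that no smoothness is needed for the efficiency thresholds. We do not know the general rate below those thresholds when $f$ is rough.

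Finally, our budget counts bits written. Reading the board and using shared coins are free. The lower bounds remain valid if these are charged, but they may then no longer be sharp. A small budget also gives no guarantee of privacy, since some of our protocols publish individual records.

## References

Acharya J, Canonne CL, Liu Y, Sun Z, Tyagi H. Interactive inference under information constraints. IEEE Transactions on Information Theory. 2022; 68:502–516.

Acharya J, Canonne CL, Tyagi H. Inference under information constraints I: Lower bounds from chi-square contraction. IEEE Transactions on Information Theory. 2020; 66:7835–7855.

Aras E, Lee KY, Pananjady A, Courtade TA. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. IEEE International Symposium on Information Theory; 2019.

Barnes LP, Han Y, Özgür A. Lower bounds for learning distributions under communication constraints via Fisher information. Journal of Machine Learning Research. 2020; 21(236).

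Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. ACM Symposium on Theory of Computing; 2016.

Butucea C, Rohde A, Steinberger L. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. Annals of Statistics. 2023; 51:464–486.

Diakonikolas I, Gouleakis T, Kane DM, Rao S. Communication and memory efficient testing of discrete distributions. Conference on Learning Theory; 2019. arXiv:1906.04709.

Gross L. Logarithmic Sobolev inequalities. American Journal of Mathematics. 1975; 97:1061–1083.

Hadar U, Liu J, Polyanskiy Y, Shayevitz O. Communication complexity of estimating correlations. ACM Symposium on Theory of Computing; 2019. arXiv:1901.09100.

Li L, Tchetgen Tchetgen E, van der Vaart A, Robins JM. Higher order inference on a treatment effect under low regularity conditions. Statistics and Probability Letters. 2011; 81:821–828.

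Liu L, Mukherjee R, Newey WK, Robins JM. Semiparametric efficient empirical higher order influence function estimators. 2017. arXiv:1705.07577.

Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. 2018. arXiv:1801.09138.

Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. IMS; 2008. p. 335–421.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electronic Journal of Statistics. 2009; 3:1305–1321.

Szabó B, van Zanten H. Adaptive distributed methods under communication constraints. Annals of Statistics. 2020; 48:2347–2380.

Szabó B, Vuursteen L, van Zanten H. Optimal high-dimensional and nonparametric distributed testing under communication constraints. Annals of Statistics. 2023; 51:909–934.

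Talagrand M. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis. 1996; 6:587–600.

Zhang Y, Duchi JC, Jordan MI, Wainwright MJ. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. Advances in Neural Information Processing Systems; 2013.

Zhu Y, Lafferty J. Distributed nonparametric regression under communication constraints. International Conference on Machine Learning; 2018.
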